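# Model Inversion for Distance-Preserving Models of Uniform Boolean Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many released models output a long vector that approximately preserves distances between inputs. We ask whether this property alone makes a model efficiently invertible. Features are uniform independent bits, distances are preserved up to a multiplicative distortion and an additive slack, and success is averaged over features. We analyze one polynomial-time black-box attack that assumes nothing about the architecture. If the Euclidean distortion is below 2 and the slack is small enough, the attack reconstructs the input with constant correlation from the output alone. Under the noisy 3XOR assumption, 2 is the exact threshold: for every positive slack, some model of distortion 2 limits the leakage to all efficient white-box adversaries to that slack plus o(1). Side information removes the threshold. For any fixed distortion and small enough slack, a copy of the other features with any fixed positive correlation gives the attack constant advantage. Its error tends to zero as the noise and the slack do, uniformly over models, up to a 1/n term for n features.**

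## I. Introduction

A model inversion (MI) attack infers sensitive features of an individual from the output of a model. Such attacks were demonstrated against dosage predictors [2] and confidence scores [3]. Wu, Fredrikson, Jha and Naughton [1] gave them a game-based formulation. For Boolean models on uniform features, they showed that influence determines invertibility when the other features are known exactly. When those features are noisy, a natural attack has advantage equal to half the stable influence. They also identified *invertibility interference*: parity is perfectly invertible without noise, and a little noise makes it almost perfectly private.

Many practical attacks concern models with long outputs, such as image descriptors [4], hidden layers [5] and text embeddings [6]. These representations are useful because they keep similar inputs close and dissimilar inputs apart. A representation that does so for all pairs nearly determines its input, so any privacy it offers must be computational. This raises two questions. Can a model preserve distances and still be hard to invert? Can interference protect it from an adversary whose side information is slightly wrong?

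Earlier work does not settle these questions. Fisher-information methods bound the reconstruction error of noisy encodings from below [7], [8], but do not supply attacks. Carlini et al. [9] give distinguishing attacks on encodings that support learning. Cryptography with constant input locality [10] shows, under hardness assumptions, that a Lipschitz bound alone does not imply invertibility. The closest attack we know is that of Bogdanov and Qiao [11], who invert random local functions with long outputs given a correlated copy of the input. We know of no earlier efficient guarantee covering all models of a given distortion.

Our contributions are the following. They concern uniform Boolean features and leakage averaged over features. We write $D$ for the squared Euclidean distortion.

- We extend the connection between stable influence and invertibility to Lipschitz models with any number of real outputs (Theorem 1).
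- If $D<4$ and the slack is small, the output alone gives an efficient attack constant correlation with the input. Reconstruction is nearly complete when $D$ is close to 1 (Theorem 2).
- Under the noisy 3XOR assumption, this fails at $D=4$, even for white-box adversaries (Theorem 5). The construction needs a positive slack, which may be arbitrarily small.
- For every $D$ and small enough slack, interference is limited independently of the number of features. Side information of correlation $\rho$ gives leakage $\rho^{O(D)}/\mathrm{poly}(D)$ (Theorem 3). At small noise, almost every feature is inferred correctly (Theorem 4).

Section II defines the game and Section III collects our tools. Section IV treats black-box attacks and Section V treats white-box attacks. Section VI relates the results to cryptography. All proofs are in the appendix.

## II. A Methodology for Distance-Preserving Models

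Let $d(x,x')$ be the Hamming distance on $\{-1,1\}^n$, and let $\|\cdot\|$ be the Euclidean norm.

**Definition 1 (Embedding).** *Let $D\ge1$ and $0\le s\le1$. A model $f:\{-1,1\}^n\to\mathbb R^m$ is a $(D,s)$-embedding if, for all $x,x'$,*

$$\|f(x)-f(x')\|^2\le D\,d(x,x')+sn, \tag{U}$$

$$\|f(x)-f(x')\|^2\ge d(x,x')-sn. \tag{L}$$

We call $s$ the slack. Since $d(x,x')=\|x-x'\|^2/4$, the Euclidean distortion is $\sqrt D$. For suitably scaled binary outputs, $D$ is the distortion of Hamming distance.

We use the independent perturbation game of [1], with a vector output. Write $z\sim N_\rho(x)$ if $z$ is obtained by flipping each bit of $x$ independently with probability $\varepsilon=(1-\rho)/2$.

**Definition 2 (Inversion game).** *Fix $\rho\in[0,1]$ and a target $i\in[n]$.*

1. *Nature draws $x$ uniformly and draws $z\sim N_\rho(x)$.*
2. *The adversary $A$ receives $i$, $z_{-i}$ and $y=f(x)$. A black-box adversary may query $f$. A white-box adversary receives its description.*
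3. *The adversary outputs $a_i\in[-1,1]$.*

*The leakage is*

$$\mathsf{leak}_\rho(A,f)=1-\frac1n\sum_{i=1}^n\mathbb E(x_i-a_i)^2 .$$

A simulator that sees only $z_{-i}$ has leakage at most 0. Guessing $+1$ with probability $(1+a_i)/2$ gives average advantage at least $\mathsf{leak}_\rho/4$ in the sense of [1]. Guessing the sign of $a_i$ has average error at most $1-\mathsf{leak}_\rho$. When $\rho=0$ there is no side information, and running $A$ on every target gives an estimate of the whole input.

**Example 1 (Hidden layers).** *Suppose that the first $k$ layers of a network are bi-Lipschitz, with Euclidean distortions $L_1,\dots,L_k$. After scaling, the $k$-th hidden vector is a $((L_1\cdots L_k)^2,0)$-embedding.*

**Example 2 (Rounding).** *Suppose that rounding moves each output vector by at most $\sqrt{\lambda n}$, where $\lambda\le1$. Then it adds at most $10\sqrt{D\lambda}$ to the slack. Our attacks therefore tolerate sufficiently fine rounding.*

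**Limitations.** Features are uniform and independent, as in the Boolean results of [1]. Our guarantees do not single out a particular feature or input. They concern the input whose output is released, whether or not it was used in training.

## III. Preliminaries

**Boolean Analysis.** We follow O'Donnell [12], with vector coefficients. Write $f=\sum_S\widehat f(S)\chi_S$ and $W_k=\sum_{|S|=k}\|\widehat f(S)\|^2$. Sums over $k$ start at 1. The average $r$-stable influence is

$$J(r)=\frac1n\sum_k kW_k\,r^{k-1},\qquad J(0)=W_1/n .$$

Let $x$ be uniform and $x'\sim N_r(x)$, with $-1\le r<1$. Then $\mathbb E\|f(x)-f(x')\|^2=2\sum_kW_k(1-r^k)$ and $\mathbb E\,d(x,x')=n(1-r)/2$. Put $g_k(r)=1+r+\dots+r^{k-1}$. Conditions (L) and (U) give, respectively, the two sides of

$$\frac n4-\frac{sn}{2(1-r)}\ \le\ \sum_kW_k\,g_k(r)\ \le\ \frac{Dn}4+\frac{sn}{2(1-r)}. \tag{1}$$

Comparing long and short distances on the cube in this way goes back to Enflo [13].

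**Transportation.** We use Marton's inequality [14]. If $\nu$ is a product distribution on $t$ coordinates and $\mu$ is any distribution on the same space, then they have a coupling with expected Hamming distance at most $\sqrt{t\,\mathrm{KL}(\mu\|\nu)/2}$.

The next lemma says that a model satisfying (U) cannot concentrate its variance in a few directions. It is a version, for (U), of the familiar concentration of Lipschitz maps into low dimensions.

**Lemma 1.** *Let $f$ satisfy (U). Let $x\sim\nu$, where $\nu$ is a product distribution with at most $t$ nonconstant coordinates. For every orthogonal projection $P$ of rank $k$,*

$$\mathbb E\|P(f(x)-\mathbb Ef)\|^2\le D\sqrt{tk}+2sn .$$

**Lemma 2 (Trimming).** *In the same setting, let $T$ be a set of coordinates that are uniform under $\nu$. Let $V$ be the matrix with columns $v_i=\mathbb E[x_if(x)]$, $i\in T$. For $K>0$, let $P$ project onto the left singular vectors of $V$ whose squared singular values exceed $K$. Put $V'=(I-P)V$. Then*

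$$\|V'\|_{\rm op}^2\le K,\qquad \|PV\|_F^2\le D^2t/K+4sn .$$

## IV. Black-Box MI Attacks

This section analyzes a single attack in three steps.

1. Its leakage is bounded below in terms of stable influence (Section IV-A).
2. It needs no side information when $D<4$ (Section IV-B).
3. With side information, it succeeds for every $D$ once the slack is small enough (Section IV-C).

Below, $c$ and $C$ denote positive absolute constants.

### A. Model Invertibility and Stable Influence

Training a decoder on input-output pairs is a standard attack [5]. Our decoder is affine and is trained near the side information. Let $\mathbf 1$ be the all-ones input.

> **Algorithm 1: Local regression.**
> **Input:** $i$, $z_{-i}$, $y$, parameters $\rho,D$, and oracle access to $f$.
> 1. Draw $N$ independent points $u$, with $u_i$ uniform and $u_{-i}\sim N_\rho(z_{-i})$. Query $f$ on each.
> 2. Run averaged projected stochastic gradient descent on the loss $(u_i-b-\langle w,f(u)-f(\mathbf 1)\rangle)^2$, over the ball $\|(w,b)\|\le10Dn$.
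> 3. Output $b+\langle w,y-f(\mathbf 1)\rangle$, clipped to $[-1,1]$.

Call $p_i=b+\langle w,y-f(\mathbf 1)\rangle$ an *admissible predictor* if $\|(w,b)\|\le10Dn$ and $(w,b)$ is determined by $f$, $i$, $z_{-i}$ and independent coins. Its coefficients need not be efficiently computable.

**Lemma 3.** *Let $f$ satisfy (U). With $N=\mathrm{poly}(n,D)$ samples, Algorithm 1 satisfies*

$$\mathbb E(x_i-a_i)^2\le\mathbb E(x_i-p_i)^2+1/n$$

*for every admissible $p_i$. It uses $\mathrm{poly}(n,m,D)$ arithmetic operations.*

We write $A_1$ for this attack. Its number of queries does not depend on the output length.

The difficulty with long outputs is that the target moves the output very little compared with the unknown features. Trimming gives directions in which those features cannot disturb many targets at once.

**Theorem 1.** *Let $f$ satisfy (U), let $0<\delta\le1$, and put $J=J((1-\delta)\rho^2)$. If $s\le\delta J/16$, then*

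$$\mathsf{leak}_\rho(A_1,f)\ge\frac{\delta^2J^3}{16D^3}-\frac1n .$$

### B. Model Invertibility with No Side Information

**Theorem 2.** *Let $f$ be a $(D,s)$-embedding.*

*(a) If $\gamma=1-D/4>0$ and $s\le\gamma^2/100$, then $\mathsf{leak}_0(A_1,f)\ge c\gamma^3-1/n$.*

*(b) In all cases, $\mathsf{leak}_0(A_1,f)\ge1-C\sqrt{D-1+s}-1/n$.*

The number 4 comes from comparing nearby inputs with inputs at distance $3n/4$. Per flipped bit, each Fourier level above the first responds at least four times as strongly to the nearby pairs, in the limit of small distance. A model with $D<4$ must therefore have a substantial linear part.

### C. Limits of Invertibility Interference

For parity, the advantage decays as $\rho^{n-1}$ [1]. For distance-preserving models, the distortion takes the place of $n$.

**Theorem 3.** *Let $\rho>0$. Suppose that $f$ satisfies (U) and that $\mathbb E\|f(x)-f(x')\|^2\ge n/2-sn$ for independent uniform $x,x'$. Both conditions hold for every $(D,s)$-embedding. If $s\le\rho^{16D}/(4000D)$, then*

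$$\mathsf{leak}_\rho(A_1,f)\ge c\,\rho^{48D}/D^5-1/n .$$

**Remark 1 (On optimality).** Under the two hypotheses of Theorem 3, exponential decay in $D$ is necessary. Let $D$ be an integer dividing $n$. Split the features into blocks of size $D$, and output each block's parity multiplied by $\sqrt D/2$. Both hypotheses hold with $s=0$, although (L) does not. Here $|\mathbb E[x_i\mid z_{-i},y]|=\rho^{D-1}$, so no adversary has leakage above $\rho^{2D-2}$.

With (L) available for all pairs, inversion becomes almost complete at small noise.

**Theorem 4.** *Let $f$ be a $(D,s)$-embedding and let $\varepsilon=(1-\rho)/2$. If $0<\omega<1$ and $\varepsilon+s\le\omega$, then*

$$\mathsf{leak}_\rho(A_1,f)\ge1-\frac{C\,D^{3/2}}{\sqrt{\ln(1/\omega)}}-\frac1n .$$

Thus, at every fixed distortion, a noise rate independent of $n$ still lets the attack infer 99% of the features, provided the slack is small and $n$ is large. This holds although the side information contains linearly many errors. The proof finds a scale at which the model is nearly affine on random subcubes. That step is a form of coarse differentiation [15].

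**Question 1.** *Theorem 4 needs $\omega$ to be exponentially small in a power of $D$. Does $\omega=1/\mathrm{poly}(D)$ suffice?*

## V. White-Box MI Attacks

We now show that Theorem 2(a) stops at the right place, even if the adversary knows the whole model. We use a standard hypothesis, studied in several forms in [16], [17], [18].

**Assumption 1 (Noisy 3XOR).** *Fix $\Delta>0$ and $0<\tau<1/2$. Draw $x\in\{-1,1\}^n$ uniformly, and draw $\lceil\Delta n\rceil$ independent uniform triples $S_j\subseteq[n]$. Let $b_j=\chi_{S_j}(x)e_j$, where the $e_j$ are independent signs equal to $-1$ with probability $\tau$. Given the triples, polynomial-size circuits distinguish $(b_j)$ from uniform signs with advantage $o(1)$.*

**Construction 1.** *Fix $0<s<1$. Split the input into a seed of $n_0=\lfloor sn/2\rfloor$ features and a main part of $n_1=n-n_0$ features.*

- *Put $m=\lceil64n_1/s^2\rceil$. Choose independent uniform triples $S_1,\dots,S_m$ from the main part.*
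- *Choose a rational constant $0<\tau\le s/32$ such that $H_2(2\tau)m\le n_0/2$ for large $n$, where $H_2$ is binary entropy.*
- *Use the seed to sample a sign vector $e$ with at most $2\tau m$ negative entries, whose law is within $o(1)$ of independent noise of rate $\tau$. The appendix gives the sampler.*
- *Output $f(x)=\sqrt{n_1/(3m)}\,\big(\chi_{S_j}(x)e_j\big)_{j\le m}$.*

Building a function from noisy sparse parities is a known idea [17]. What we add is that its distortion matches Theorem 2.

**Theorem 5.** *Fix $0<s<1$. The model of Construction 1 is computable in polynomial time and is a $(4,s)$-embedding with probability $1-o(1)$. Under Assumption 1, every polynomial-size white-box adversary $A$ satisfies*

$$\mathbb E_f\,\mathsf{leak}_0(A,f)\le s+o(1).$$

For $D<4$, the leakage stays above a positive constant however small the slack is. At $D=4$, under Assumption 1, it can be made as small as the slack.

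**Question 2.** *Under a standard assumption, does every $D>4$ admit a $(D,0)$-embedding whose leakage to efficient adversaries without side information is $o(1)$?*

## VI. Connections with Other Cryptographic Notions

**Connection with Hard-Core Predicates.** Wu et al. [1] compare inversion with predicting a hard-core bit. In that language, Theorem 2 says that the input bits cannot all be hard-core for an efficiently computable embedding with fixed $D<4$ and small slack. Theorem 3 gives the same conclusion at every fixed distortion once the predictor holds a noisy copy of the other bits. Neither theorem finds an exact preimage, so neither rules out one-wayness.

**Connection with Keyed Encodings.** Algorithm 1 never reads the model's description. For $\rho=0$ it needs only uniformly random input-output pairs, since any sampled output can replace $f(\mathbf 1)$ as the origin. Theorem 2 is therefore also a known-plaintext attack on every deterministic keyed encoding that meets its hypotheses.

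## Appendix

We use two elementary facts throughout. First, under (U) and any product distribution, two independent inputs have expected distance at most $n/2$. Hence, with $V$ as in Lemma 2,

$$\|V\|_F^2\le\mathbb E\|f-\mathbb Ef\|^2\le Dn,\qquad \|\mathbb Ef-f(\mathbf 1)\|^2\le2Dn. \tag{2}$$

Second, if $T$ contains each coordinate independently with probability $\delta$, then for any integrable $X_i$,

$$\frac1n\sum_i\mathbb E[X_i\mid i\in T]=\frac1{\delta n}\,\mathbb E\sum_{i\in T}X_i. \tag{3}$$

A predictor for target $i$ that uses such a set always draws it conditioned on $i\in T$.

### Proof of Lemma 1

Let $U(x)=P(f(x)-\mathbb Ef)$ and $v=\mathbb E\|U\|^2$. Assume $v>0$. Let $Y=U(x)+\xi$, where $\xi$ is an independent centered Gaussian with covariance $(v/k)P$.

Then $\mathbb E\|Y\|^2=2v$. Gaussians maximize entropy at a given second moment, so the mutual information between $x$ and $Y$ is at most $(k/2)\ln2$.

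For each value of $Y$, apply Marton's inequality to the conditional law of $x$ and to $\nu$. This gives $x'\sim\nu$, independent of $Y$. By Jensen's inequality,

$$\mathbb E\,d(x,x')\le\sqrt{tk(\ln2)/4}\le\sqrt{tk}/2 .$$

We have $\mathbb E\langle Y,U(x)\rangle=v$ and $\mathbb E\langle Y,U(x')\rangle=0$. Cauchy–Schwarz and (U) give

$$v^2\le2v\,\mathbb E\|U(x)-U(x')\|^2\le2v\big(D\sqrt{tk}/2+sn\big).$$

Divide by $v$. ∎

### Proof of Lemma 2

The operator bound follows from the definition of $P$. Let $a=\|PV\|_F^2$. The rank of $P$ is at most $a/K$. The functions $x_i$, $i\in T$, are centered and orthonormal. Bessel's inequality and Lemma 1 therefore give

$$a\le D\sqrt{ta/K}+2sn\le\frac a2+\frac{D^2t}{2K}+2sn .$$

Rearranging proves the claim. ∎

### Proof of Lemma 3

Given $z_{-i}$, the points $u$ have exactly the conditional law of $x$. On the ball of radius $B=10Dn$, the loss is convex. It is also $L$-Lipschitz with $L=O(D^2n^2)$, because $\|f(u)-f(\mathbf 1)\|^2\le2Dn$.

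For such losses, averaged projected stochastic gradient descent has expected excess risk at most $BL/\sqrt N$ [19]. Take $N=\lceil(BLn)^2\rceil$. Clipping cannot increase the loss. ∎

### Proof of Theorem 1

Assume $J>0$, and put $\sigma=\delta J$. Draw $T$ with density $\delta$, and condition on $T$ and $z_{-T}$. The input then has a product law. The bits in $T$ are uniform, and every other bit $x_j$ has mean $\rho z_j$.

Let $F$ be the conditional mean of $f$, and let $V$ be as in Lemma 2. Its columns are

$$v_i=\sum_{S:\,S\cap T=\{i\}}\rho^{|S|-1}\chi_{S\setminus\{i\}}(z)\,\widehat f(S).$$

Since $z$ is uniform, Parseval's identity gives

$$\mathbb E\|V\|_F^2=\sum_kW_k\,k\delta(1-\delta)^{k-1}\rho^{2(k-1)}=\sigma n .$$

In particular $\sigma\le D$, by (2). Apply Lemma 2 with $t=n$ and $K=4D^2/\sigma$. Since $s\le\sigma/16$, we get $\mathbb E\|V'\|_F^2\ge\sigma n/2$.

Define the vector of predictions on $T$ by

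$$p=\theta\,V'^{\top}(y-F),\qquad \theta=\frac{\sigma}{2KD}\le1 .$$

The coefficients do not use $z_T$, so (2) shows that each $p_i$ is admissible. Conditionally on $T$ and $z_{-T}$,

$$\mathbb E\sum_{i\in T}x_ip_i=\theta\|V'\|_F^2,\qquad \mathbb E\|p\|^2\le\theta^2KDn .$$

Removing the conditioning,

$$\mathbb E\sum_{i\in T}\big(1-(x_i-p_i)^2\big)\ge\theta\sigma n-\theta^2KDn=\frac{\sigma^3n}{16D^3}.$$

Apply (3) and Lemma 3. ∎

### Proof of Theorem 2

**Part (a).** Put $\theta=\gamma/4$. We have $g_2(-1/2)=1/2$ and $g_2(1-\theta)\ge2(1-\theta)$. For $k\ge3$, we have $g_k(-1/2)\le3/4$ and $g_k(1-\theta)\ge3(1-\theta)$. Hence

$$4(1-\theta)\,g_k(-1/2)\le g_k(1-\theta)\qquad(k\ge2).$$

For $k=1$, the left side exceeds the right by at most 3. Multiply by $W_k$ and sum over $k$. Using (1) at $r=-1/2$ and at $r=1-\theta$,

$$\frac{3W_1}n\ge(1-\theta)\Big(1-\frac{4s}3\Big)-\frac D4-\frac s{2\theta}\ge\gamma-\frac\gamma4-\frac{4s}3-\frac{2s}\gamma\ge\frac\gamma2 .$$

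Thus $J(0)\ge\gamma/6\ge16s$. Theorem 1 with $\delta=1$ gives the claim.

**Part (b).** Put $\beta=D-1+s$. If $\beta>1$, the zero predictor suffices, so assume $\beta\le1$. Write

$$f(x)=F+Vx+h(x),$$

where $h$ collects the Fourier levels above 1. Let $R=\mathbb E\|h\|^2$. Applying (1) at $r=1/2$ and at $r=0$ gives

$$W_1+\tfrac32R\le Dn/4+sn,\qquad W_1+R\ge n/4-sn/2 .$$

Therefore $R\le3\beta n$.

Let $M=V^\top V-I/4$, and let $(x,x')$ be any coupling with uniform marginals. The $L^2$ norms of $V(x-x')$ and $f(x)-f(x')$ are $O(\sqrt n)$, and they differ by at most $2\sqrt R$. Also, $\|f(x)-f(x')\|^2$ is within $\beta n$ of $\|x-x'\|^2/4$. It follows that

$$\big|2\operatorname{tr}M-2\langle M,\mathbb E\,xx'^\top\rangle\big|=\big|\mathbb E(x-x')^\top M(x-x')\big|=O(\sqrt\beta\,n). \tag{4}$$

We choose the coupling by Krivine's method [20]. Let $H$ be the matrix sign of $M$, and let $\kappa=\ln(1+\sqrt2)$. Define $Q_{ij}=\sin(\kappa H_{ij})$. The operator norm is submultiplicative under entrywise products, so $\|Q\|_{\rm op}\le\sinh\kappa=1$.

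Hence there is a jointly Gaussian pair of standard Gaussian vectors with cross-covariance $Q$. Their sign vectors $x,x'$ are uniform and satisfy

$$\mathbb E\,x_ix'_j=\tfrac2\pi\arcsin Q_{ij}=\tfrac{2\kappa}\pi H_{ij}.$$

Do the same with $-H$, and subtract the two instances of (4). This shows that the absolute eigenvalues of $M$ sum to $O(\sqrt\beta\,n)$. In particular, only $O(\sqrt\beta\,n)$ eigenvalues of $V^\top V$ are below $1/8$.

Let $Z$ be the pseudoinverse of $V$ restricted to squared singular values at least $1/8$. Then $\|Z\|_{\rm op}^2\le8$, and $ZV$ is an orthogonal projection. Since $h$ is orthogonal to linear functions,

$$\mathbb E\|x-Z(y-F)\|^2=\operatorname{tr}(I-ZV)+\mathbb E\|Zh\|^2=O(\sqrt\beta\,n).$$

The coordinates of $Z(y-F)$ are admissible by (2). Apply Lemma 3. ∎

### Proof of Theorem 3

We have $s\le1/16$, so the second hypothesis gives

$$\sum_kW_k\ge n/4-sn/2\ge7n/32 .$$

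Let $\delta=1/(8D)$. The upper bound in (1) gives

$$\sum_kW_k\big(1-(1-\delta)^k\big)\le D\delta n/4+sn/2\le n/16 .$$

For $k\ge8D$, the factor multiplying $W_k$ exceeds $1/2$. Those levels therefore have total weight at most $n/8$, and the levels $k<8D$ have weight at least $3n/32$.

On these low levels, $(1-\delta)^{k-1}\ge1/e$ and $\rho^{2(k-1)}\ge\rho^{16D}$. Consequently

$$J((1-\delta)\rho^2)\ge\rho^{16D}/30 .$$

The assumed bound on $s$ now implies the hypothesis of Theorem 1, which gives the result. ∎

### Proof of Theorem 4

Let $\ell=\ln(1/\omega)$. If $\ell<1$, the zero predictor suffices, so assume $\ell\ge1$.

**Step 1: Choosing a scale.** Define

$$R(\delta)=\sum_kW_k\Pr[\mathrm{Bin}(k,\delta)\ge2],\qquad \Phi(\delta)=\sum_kW_k\,g_k(1-\delta).$$

Differentiating $g_k(1-\delta)=(1-(1-\delta)^k)/\delta$ gives $\Phi'(\delta)=-R(\delta)/\delta^2$. By (1),

$$\int_{\sqrt\omega}^1\frac{R(\delta)}\delta\,\frac{d\delta}\delta\le\Phi(\sqrt\omega)\le\frac{Dn}4+\frac{sn}{2\sqrt\omega}\le Dn .$$

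The measure $d\delta/\delta$ gives this interval mass $\ell/2$. So we can fix $\delta\in[\sqrt\omega,1]$ with

$$R(\delta)\le2D\delta n/\ell . \tag{5}$$

**Step 2: Linearizing on a subcube.** Draw $T$ with density $\delta$. Given $T$ and $z_{-T}$, expand

$$f(u,z_{-T})=F+Vu+h(u),\qquad u\in\{-1,1\}^T,$$

where $h$ collects the levels above 1. Put $R_T=\mathbb E_u\|h(u)\|^2$. Since $z$ is uniform, Parseval's identity gives $\mathbb ER_T=R(\delta)$.

Let $e=y-F-Vx_T$. Then $e=h(x_T)+f(x)-f(x_T,z_{-T})$, and $x_T$ is uniform given $T$ and $z_{-T}$. By (U),

$$\mathbb E\|e\|^2\le2R(\delta)+2(D\varepsilon+s)n. \tag{6}$$

**Step 3: Most columns survive trimming.** Apply Lemma 2 to the uniform distribution on this subcube, with $K=\sqrt{D\ell}\ge1$. Write $v'_i$ for the columns of $V'$, and define

$$B=\{i\in T:\|v'_i\|^2<1/8\}.$$

This set depends only on $T$ and $z_{-T}$.

Draw a uniform point of the subcube, and obtain a second point by resampling the coordinates in $B$. Their expected distance is $|B|/2$. By (L), Parseval's identity and Lemma 2,

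$$\frac{|B|}2-sn\le2\sum_{i\in B}\|v_i\|^2+2R_T\le\frac{|B|}4+\frac{2D^2|T|}K+8sn+2R_T .$$

Taking expectations,

$$\mathbb E|B|\le8D^2\delta n/K+36sn+8R(\delta). \tag{7}$$

**Step 4: Predicting.** Set $p_i=0$ for $i\in B$. For $i\in T\setminus B$, set

$$p_i=\frac1{\|v'_i\|^2}\Big\langle v'_i,\ y-F-\sum_{j\in T\setminus\{i\}}v_jz_j\Big\rangle .$$

This does not use $z_i$. Its coefficient vector has norm at most $\sqrt8$. By (2), its intercept is at most $\sqrt8(\sqrt{2Dn}+\sqrt D\,n)$ in absolute value. So $p_i$ is admissible.

Let $\Gamma$ be $V'^\top V'$ with its diagonal set to zero. Both $V'^\top V'$ and its diagonal part lie between $0$ and $KI$, so $\|\Gamma\|_{\rm op}\le K$. Since $\langle v'_i,v_j\rangle=\langle v'_i,v'_j\rangle$, for $i\in T\setminus B$ we have

$$p_i-x_i=\frac{(V'^\top e)_i+(\Gamma(x_T-z_T))_i}{\|v'_i\|^2}.$$

Also, $\mathbb E\|x_T-z_T\|^2=4\varepsilon\delta n$. Therefore

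$$\mathbb E\sum_{i\in T}(p_i-x_i)^2\le\mathbb E|B|+128K\,\mathbb E\|e\|^2+512K^2\varepsilon\delta n .$$

Substitute (5)–(7), divide by $\delta n$, and use $\delta\ge\sqrt\omega$. By (3), the average squared error is

$$O\Big(\frac{D^2}K+\frac{KD}\ell+(KD+K^2)e^{-\ell/2}\Big)=O\big(D^{3/2}/\sqrt\ell\big).$$

Apply Lemma 3. ∎

### Proof of Theorem 5

**The sampler.** List the sign vectors with at most $2\tau m$ negative entries, first by their number of negative entries and then lexicographically. Assign them consecutive subintervals of $[0,1)$ whose lengths are their probabilities under independent noise. Read the seed as a binary fraction and output the corresponding vector. If it lies in no interval, output the all-ones vector. This takes polynomial time, using binomial coefficients to locate the vector.

The list has at most $2^{H_2(2\tau)m}\le2^{n_0/2}$ entries. Each interval is hit with probability within $2^{-n_0}$ of its length. The unlisted vectors have total probability $o(1)$. So the statistical error is $o(1)$.

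**The distortion.** Suppose that two main parts differ in $\alpha n_1$ positions. A uniform triple has different parities on them with probability

$$\frac{1-(1-2\alpha)^3}2+O(1/n)=\alpha(3-6\alpha+4\alpha^2)+O(1/n).$$

On $[0,1]$, the factor $3-6\alpha+4\alpha^2$ lies between $3/4$ and $3$.

Apply Hoeffding's inequality and a union bound over the $2^{n_1}$ difference patterns. Except with probability $2^{n_1+1}e^{-2n_1}=o(1)$, the fraction of differing parities is within $s/8$ of its mean for every pattern. The two noise vectors change this fraction by at most $4\tau\le s/8$.

The squared distance between the outputs is $4n_1/3$ times the fraction of differing entries. Writing $d_1=\alpha n_1$, we obtain

$$d_1-(s/3+o(1))n\le\|f(x)-f(x')\|^2\le4d_1+(s/3+o(1))n .$$

Finally, $d(x,x')-sn/2\le d_1\le d(x,x')$. This proves (U) and (L) with $D=4$, for large $n$.

**The security.** At $\rho=0$, the side information can be sampled without knowing $x$. Run $A$ on every target, and round each $a_i$ to a random sign $\hat x_i$ with mean $a_i$. Let $\mu$ be the average of $x_i\hat x_i$ over the main part. Then

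$$\mathbb E_f\,\mathsf{leak}_0(A,f)\le\frac2n\,\mathbb E\langle x,\hat x\rangle\le s+2\,\mathbb E|\mu| .$$

Suppose that $\mathbb E|\mu|\ge2\eta$ for a constant $\eta>0$ and infinitely many $n$. Then $|\mu|\ge\eta$ with probability at least $\eta$.

Take an instance of Assumption 1 with $n_1$ variables and at least $2m$ equations. Use the first $m$ equations as the model and its output, and compute $\hat x$. On the next $m$ equations, compute

$$Z=\frac1m\sum_jb_j\,\chi_{S_j}(\hat x).$$

Accept if $|Z|\ge(1-2\tau)\eta^3/2$.

If the $b_j$ are uniform, then $Z\to0$ in probability, so the test accepts with probability $o(1)$.

In the planted case, the joint law of the secret and the adversary's view is within $o(1)$ of that in the inversion game. The held-out triples and noise are independent of both. Hence $Z-(1-2\tau)\mu^3\to0$ in probability, and the test accepts with probability at least $\eta-o(1)$.

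This contradicts Assumption 1. So $\mathbb E|\mu|=o(1)$. ∎
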